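\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Convergence Rates for Semi-algebraic Nonexpansive Systems\\ without Averaging}
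\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the iterates of an arbitrary semi-algebraic nonexpansive operator on $\R^n$, and the flow of an arbitrary semi-algebraic maximally monotone operator, assuming only that an equilibrium exists. Polynomial convergence rates were obtained for averaged iterations by Borwein, Li \& Tam and for the corresponding flows by Csetnek, Eberhard \& Tam. We prove that every convergent trajectory has a polynomial rate, with no averagedness or cocoercivity. The remaining trajectories approach quasi-periodic motions, and their rate turns out to be a question of arithmetic. It is polynomial whenever the operator has algebraic coefficients, and for almost every member of a family defined over the algebraic numbers. With general real coefficients it can be arbitrarily slow, already for a planar map with two affine pieces. We identify the exact condition on the limiting frequencies which guarantees a polynomial rate.
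\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 47H09 $\cdot$ 47H20 $\cdot$ 34G25 $\cdot$ 14P10 $\cdot$ 11J86

\section{Introduction}
Let $\R^n$ carry its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This paper concerns the iteration
\begin{equation}\label{eq:disc}
 x(t+1)=T(x(t)),\qquad t=0,1,2,\dots,
\end{equation}
of a nonexpansive operator $T\colon\R^n\to\R^n$, and its continuous-time counterpart
\begin{equation}\label{eq:cont}
 \dot x(t)\in-A(x(t))\qquad\text{for almost all }t\geq0,
\end{equation}
where $A\colon\R^n\rightrightarrows\R^n$ is maximally monotone. By a \emph{trajectory} of \eqref{eq:cont} we mean the unique Lipschitz solution starting from a point of $\dom A$. Its speed is nonincreasing, and so is the distance between two trajectories \cite[Th\'eor\`eme~3.1]{Brezis}.

We treat the two systems together. The time set $\TT$ is $\mathbb N$ or $[0,+\infty)$, time intervals are intersected with $\TT$, and $dt$ is counting or Lebesgue measure accordingly. The trajectories define a semigroup $(S_t)_{t\in\TT}$ of nonexpansive maps on a closed convex set $X$, which is $\R^n$ for \eqref{eq:disc} and $\overline{\dom A}$ for \eqref{eq:cont}.

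\begin{definition}[Semi-algebraic system]
We call \eqref{eq:disc} or \eqref{eq:cont} a \emph{semi-algebraic system} if the graph of its operator is a semi-algebraic set and its set $Z$ of equilibria, that is $\Fix T$ or $A^{-1}(0)$, is nonempty. The system has \emph{algebraic data} if the graph can be described by polynomials whose coefficients are real algebraic numbers (for instance, rationals).
\end{definition}

Our starting point is the following result. Its first part is due to Borwein, Li \& Tam and its second to Csetnek, Eberhard \& Tam.

\begin{theorem}[\cite{BLT,CET}]\label{th:known}
Let $T\colon\R^n\to\R^n$ be nonexpansive and semi-algebraic with $\Fix T\neq\emptyset$, and let $\lambda\in(0,1)$. For each of the systems
\begin{enumerate}[(i)]
\item $x(t+1)=(1-\lambda)x(t)+\lambda T(x(t))$,
\item $\dot x(t)=\lambda\bigl(T(x(t))-x(t)\bigr)$,
\end{enumerate}
every trajectory converges to a fixed point of $T$ with rate $O(t^{-\rho})$ for some $\rho>0$.
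\end{theorem}

These are the special cases of \eqref{eq:disc} and \eqref{eq:cont} in which the operator is averaged or cocoercive. The proof has two ingredients. The squared distance to $Z$ decreases by a multiple of the squared residual $\|x-T(x)\|^2$, and a power of the residual bounds the distance to $Z$. The latter property is called \emph{bounded H\"older regularity}. For linear and for more general error bounds, see \cite{BNP,LL,FP}.

The first ingredient is missing for the Peaceman--Rachford method, for saddle-point flows and for many other instances of \eqref{eq:disc} and \eqref{eq:cont}. The second then says nothing about the rate. For example, $A(z)=iz+|z|^qz$ on $\mathbb C=\R^2$ satisfies $|z|\leq|A(z)|$ for all $q\geq1$, but its nonzero trajectories decay like $t^{-1/q}$. Moreover, trajectories need not converge. What is known in general goes back to Edelstein \cite{Edelstein} and Dafermos \& Slemrod \cite{DS}: every trajectory $x$ is asymptotic to a quasi-periodic trajectory $\bar x$. See \cite{HL} for saddle-point flows. The argument is by compactness and gives no rate.

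We ask whether Theorem~\ref{th:known} survives in this generality, that is, whether
\begin{equation}\label{eq:goal}
 \|x(t)-\bar x(t)\|=O(t^{-\rho})\quad\text{for some }\rho>0.
\end{equation}
For semi-algebraic systems, in discrete and in continuous time, we answer as follows.
\begin{enumerate}[(a)]
\item The rate \eqref{eq:goal} holds for every convergent trajectory (Theorem~\ref{th:main}).
\item It holds for all trajectories if the data are algebraic (Theorem~\ref{th:algebraic}), and for almost every system in a family with algebraic coefficients (Theorem~\ref{th:family}).
\item A set of limiting frequencies guarantees \eqref{eq:goal}, uniformly on bounded sets, if and only if it is Diophantine (Theorem~\ref{th:iff}). Otherwise even a single orbit of \eqref{eq:disc} can be arbitrarily slow (Example~\ref{ex:slow}).
\end{enumerate}

The main idea is to measure regularity on rotating discs instead of at points. Each Fourier coefficient of a long piece of trajectory produces an almost invariant disc. Discs form a finite-dimensional family, so {\L}ojasiewicz's inequality applies to them with an exponent that does not depend on the length of the piece. In discrete time, (b) also uses Baker's theorem on linear forms in logarithms, and (c) shows that an input of this kind cannot be avoided. Baker's theorem has been combined with Kronecker's theorem before, in the study of \emph{linear} iterations and semi-algebraic sets; the closest work is that of D'Costa et al.\ \cite{DLNOW} on escape times (see also \cite{AOW}). We make no attempt to optimise the exponent $\rho$.

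Section~\ref{s:reg} describes the limiting motions and establishes the error bounds. These are turned into rates in Section~\ref{s:conv}. Section~\ref{s:arith} deals with the frequencies, and Section~\ref{s:appl} contains applications, among them the second order system proposed for study in \cite{CET}.

\section{Recurrent Sets and Regularity on Discs}\label{s:reg}
Fix a semi-algebraic system. A point $y\in X$ is \emph{recurrent} if $S_{t_k}y\to y$ for some $t_k\to+\infty$. The next proposition is essentially classical \cite{Edelstein,DS}. We prove it in the form we need.

\begin{proposition}\label{p:structure}
The set $R$ of recurrent points is closed and convex, and it contains $Z$. After moving the origin to a suitable point of $Z$, the following hold with $E:=\operatorname{span}R$.
\begin{enumerate}[(i)]
\item There is $r>0$ with $\{y\in E:\|y\|\leq r\}\subseteq R$.
\item On $R$, the map $S_t$ agrees with an orthogonal map $U_t$ of $E$. Here $U_t=U^t$ in discrete time, and $U_t=e^{tD}$ with $D$ skew in continuous time. The closure $G$ of $\{U_t:t\in\TT\}$ is a compact abelian group which leaves $R$ invariant.
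\item For each trajectory $x$ there is a unique curve $\bar x(t)=U_t\bar x(0)$ in $R$ such that $\|x(t)-\bar x(t)\|$ decreases to $0$. Moreover, $\|x(t)-\bar x(t)\|\leq2\dist(x(t),R)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The maps $S_t$ are nonexpansive and have a common fixed point. By the Arzel\`a--Ascoli theorem, there are $s_k\to+\infty$ such that $S_{s_k}\to W$ locally uniformly and $t_k:=s_{k+1}-s_k\to+\infty$. Along a subsequence, $S_{t_k}$ converges to a nonexpansive map $\Pi\colon X\to X$ which commutes with every $S_t$. From $S_{s_{k+1}}=S_{t_k}S_{s_k}$ we get $W=\Pi W$.

The set $\Fix\Pi$ is closed, convex and invariant. Hence $\dist(S_ty,\Fix\Pi)$ is nonincreasing for $y\in X$, and it tends to $0$ because $Wy\in\Fix\Pi$. So all cluster points of orbits lie in $\Fix\Pi$. It follows that $R=\Fix\Pi$ and $\Pi(X)\subseteq R$.

For $y,y'\in R$, the nonincreasing function $\|S_ty-S_ty'\|$ tends to $\|y-y'\|$. Thus $S_t$ is an isometry on the convex set $R$, and is therefore affine there. With the origin in $Z$, it extends to an orthogonal map $U_t$ of $E$. A closed subsemigroup of a compact group is a group, so (ii) follows. The average over $G$ of a relative interior point of $R$ is an equilibrium in the relative interior of $R$. Taking it as the origin gives (i).

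For (iii), put $\bar x(t):=\Pi x(t)=U_t\Pi x(0)$. The function $\|x(t)-\bar x(t)\|$ is nonincreasing with limit $\|\Pi x(0)-\Pi^2x(0)\|=0$. Uniqueness holds because $U_t$ is isometric. Finally, $\|x(t)-\Pi x(t)\|\leq2\|x(t)-y\|$ for all $y\in\Fix\Pi$.
\end{proof}

We keep this origin. Let $P$ be the orthogonal projector onto $E$, let $Q:=\Id-P$, and extend linear maps to $\mathbb C^n$ by complex linearity. The space $E+iE$ is an orthogonal sum of subspaces on which $U_t$ acts as multiplication by $e^{i\theta_1t},\dots,e^{i\theta_dt}$. The distinct real numbers $\theta_j$, taken in $(-\pi,\pi]$ in discrete time, are the \emph{frequencies} of the system.

Our first residual compares the system with its linear part. For $y\in E$, let
\[
 \Psi(y):=\begin{cases}\|T(y)-Uy\|&\text{in discrete time,}\\ \|y-J_A(y-Dy)\|&\text{in continuous time,}\end{cases}
 \qquad K:=\{y\in E:\Psi(y)=0\},
\]
where $J_A:=(\Id+A)^{-1}$. In continuous time, $K=\{y\in E:-Dy\in A(y)\}$, and monotonicity gives
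\begin{equation}\label{eq:evi}
 \tfrac12\|S_hy-z\|^2-\tfrac12\|y-z\|^2\leq-\int_0^h\langle z^*,S_sy-z\rangle\,ds\qquad\forall(z,z^*)\in\gra A,
\end{equation}
first for $y\in\dom A$ and then, by continuity, for $y\in X$.

\begin{lemma}\label{l:K}
The set $K$ is closed and convex, and $R=\{y\in E:Gy\subseteq K\}$. Furthermore,
\[
 \dist(y,R)\leq\frac{\|y\|}{r}\max_{g\in G}\dist(gy,K)\qquad\forall y\in E.
\]
\end{lemma}
\begin{proof}
The set $K$ is the intersection of $E$ with the fixed point set of the nonexpansive map $(UP+Q)^{-1}T$, or with the zero set of the maximally monotone operator $A+DP$. Hence it is closed and convex.

We have $R\subseteq K$. In continuous time, this follows by dividing \eqref{eq:evi} by $h$, letting $h\to0$ and using maximality. Thus $Gy\subseteq K$ for $y\in R$. Conversely, if $Gy\subseteq K$, then $t\mapsto U_ty$ is a trajectory, so $y$ is recurrent.

Let $\eta$ be the maximum in the statement. Each $gy$ lies within $\eta$ of $K$, so $\frac r{r+\eta}gy$ is a convex combination of a point of $K$ and a point of $E$ of norm at most $r$. Therefore $\frac r{r+\eta}y\in R$, which gives the estimate.
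\end{proof}

The second residual detects the subspace $E$. In continuous time, put $T:=2J_{A/2}-\Id$. This operator is nonexpansive and semi-algebraic with $\Fix T=Z$. For a curve $x$, a real number $\theta$ and $\zeta\in\mathbb S:=\{\zeta\in\mathbb C:|\zeta|=1\}$, we use the following notation.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|cccc}
 &a(t)&b(t)&\zeta_\theta&\chi(\zeta)\\\hline
\text{discrete time}&x(t)&x(t+1)&e^{i\theta}&1\\
\text{continuous time}&x(t)-\frac12\dot x(t)&x(t)+\frac12\dot x(t)&\frac{1+i\theta/2}{1-i\theta/2}&\frac{1+\zeta}2
\end{array}
\]
Both \eqref{eq:disc} and \eqref{eq:cont} now read $b(t)=T(a(t))$.

\begin{definition}[Disc residual]
For $c\in\R^n$, $u\in\mathbb C^n$ and $\zeta\in\mathbb S$, let
\[
 \Phi(c,u,\zeta):=\max_{w\in\mathbb C,\ |w|\leq1}\bigl\|T\bigl(c+\re(wu)\bigr)-c-\re(\zeta wu)\bigr\|.
\]
\end{definition}
Thus $\Phi$ vanishes when $T$ rotates a (possibly degenerate) disc with centre $c$ by $\zeta$. For $u=0$ it is the usual residual $\|c-T(c)\|$.

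\begin{lemma}\label{l:zeros}
If $\Phi(c,u,\zeta)=0$, then $\chi(\zeta)Qu=0$. Moreover,
\begin{equation}\label{eq:Sigma}
 \Sigma:=\{\zeta\in\mathbb S:\chi(\zeta)\neq0,\ \Phi(c,u,\zeta)=0\text{ for some $c$ and some }u\neq0\}=\{\zeta_{\theta_1},\dots,\zeta_{\theta_d}\}.
\end{equation}
\end{lemma}
\begin{proof}
If $\chi(\zeta)\neq0$, then $\zeta=\zeta_\theta$ for some real $\theta$. Put $v:=\chi(\zeta)u$, and note that $\chi(\zeta_\theta)=(1-i\theta/2)^{-1}$ in continuous time. The curve $x_w(t):=c+\re(we^{i\theta t}v)$ has
\[
 a(t)=c+\re(we^{i\theta t}u),\qquad b(t)=c+\re(\zeta we^{i\theta t}u).
\]
So $\Phi(c,u,\zeta)=0$ if and only if $x_w$ is a trajectory whenever $|w|\leq1$. In that case these curves are recurrent and lie in $R$. Hence $v\in E+iE$ and $U_tv=e^{i\theta t}v$. Conversely, if $U_tv=e^{i\theta t}v$ for all $t$, $\|v\|\leq r$ and $c=0$, then each $x_w$ is a trajectory in $R$.
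\end{proof}

The next proposition takes the place of bounded H\"older regularity. As in \cite{BLT,CET}, it comes from {\L}ojasiewicz's inequality.

\begin{proposition}\label{p:eb}
There is $\gamma\in(0,1]$ with the following property. For every $B>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:eb}
 \|\chi(\zeta)Qu\|\leq\kappa\,\Phi(c,u,\zeta)^\gamma\qquad\text{and}\qquad\dist(y,K)\leq\kappa\,\Psi(y)^\gamma
\end{equation}
for all $\zeta\in\mathbb S$ and all $c\in\R^n$, $u\in\mathbb C^n$, $y\in E$ of norm at most $B$.
\end{proposition}
\begin{proof}
Let $f_1,f_2$ be continuous semi-algebraic functions on a closed semi-algebraic set, with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$. Then $f_2^N=hf_1$ for some integer $N\geq1$ and some continuous function $h$ \cite[Theorem~2.6.6]{BCR}. The four functions compared in \eqref{eq:eb} are continuous, and they are semi-algebraic by the Tarski--Seidenberg theorem. The inclusions of zero sets hold by Lemma~\ref{l:zeros} and the definition of $K$.
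\end{proof}

\section{Convergence of Trajectories without Averaging}\label{s:conv}
In this section we derive rates from \eqref{eq:eb}. Throughout, $x$ is a trajectory with $\|x(0)\|\leq B$, so that $\|x(t)\|\leq B$ for all $t$. The letter $C$ denotes constants which depend only on the system and on $B$.

\begin{lemma}\label{l:speed}
In continuous time, $\|\dot x(t)\|\leq C$ for almost all $t\geq1$.
\end{lemma}
\begin{proof}
This is a standard smoothing effect \cite{Brezis}. Choose finitely many $(z_j,z_j^*)\in\gra A$ such that the $z_j$ have the same affine hull as $\dom A$, and let $z$ be their barycentre. Since $\dot x$ is parallel to that hull, $\|\dot x\|\leq C\max_j\langle\dot x,z-z_j\rangle$. Monotonicity gives $\langle\dot x,x-z_j\rangle\leq-\langle z_j^*,x-z_j\rangle\leq C$, and so
\[
 \max_j\langle\dot x,z-z_j\rangle\leq C-\tfrac12\tfrac d{dt}\|x-z\|^2.
\]
Thus $\int_0^1\|\dot x\|\,dt\leq C$. The claim follows because the speed is nonincreasing.
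\end{proof}

In the next four lemmata we assume, in continuous time, that $\|\dot x\|\leq C$ from time $0$ on. In particular, $a$ and $b$ are bounded. We first apply, in a rotating frame, the familiar length estimate for curves that are Fej\'er monotone with respect to a ball.

\begin{lemma}\label{l:bv}
For all $s,t\in\TT$,
\begin{equation}\label{eq:frame}
 \|Px(t+s)-U_sPx(t)\|\leq\frac{\|x(t)\|^2-\|x(t+s)\|^2}{2r}.
\end{equation}
For every $h\in\TT$, the function $c_h(t):=\langle Qx(t+h),Qx(t)\rangle$ has total variation at most $C$ on $\TT$.
\end{lemma}
\begin{proof}
For $v\in E$ with $\|v\|\leq r$, we have $\|x(t+s)-U_sv\|^2\leq\|x(t)-v\|^2$. Equivalently,
\[
 2\langle v,Px(t)-U_s^{-1}Px(t+s)\rangle\leq\|x(t)\|^2-\|x(t+s)\|^2.
\]
Maximising over $v$ gives \eqref{eq:frame}. Consequently $\xi(t):=U_t^{-1}Px(t)$ has total variation at most $B^2/(2r)$. Now write
\[
 2c_h(t)=\|x(t+h)\|^2+\|x(t)\|^2-\|x(t+h)-x(t)\|^2-2\langle U_h\xi(t+h),\xi(t)\rangle.
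\]
The first three terms are monotone in $t$ and bounded by $4B^2$. The last has variation at most $2B^3/r$.
\end{proof}

The following lemma is the key step. It shows that $Qx$ has no large Fourier coefficient.

\begin{lemma}\label{l:fourier}
Let $I=[t_0,t_0+\ell)$ with integers $t_0\geq0$ and $\ell\geq1$. Then
\[
 \Bigl\|\frac1\ell\int_Ie^{-i\theta t}Qx(t)\,dt\Bigr\|\leq C\ell^{-\gamma/2}\qquad\forall\theta\in\R.
\]
\end{lemma}
\begin{proof}
Put $q(y,y'):=\|y-y'\|^2-\|T(y)-T(y')\|^2\geq0$. Let $\mu$ be a probability measure with bounded support and barycentre $y_\mu$. Expanding both sides of $\int\|T(y_\mu)-T(y)\|^2d\mu\leq\int\|y_\mu-y\|^2d\mu$ gives Zarantonello's inequality \cite{Zar}:
\begin{equation}\label{eq:zar}
 \Bigl\|T(y_\mu)-\int T\,d\mu\Bigr\|^2\leq\frac12\iint q\,d\mu\,d\mu.
\end{equation}
Since $b=T(a)$, the quantity $-q(a(t+h),a(t))$ is the forward difference, respectively the derivative, of $t\mapsto\|x(t+h)-x(t)\|^2$. In the same way, $-q(a(t),0)$ is that of $\|x(t)\|^2$. Hence
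\begin{equation}\label{eq:diss}
 \int_\TT q(a(t+h),a(t))\,dt\leq4B^2\quad\forall h\in\TT,\qquad\int_\TT q(a(t),0)\,dt\leq B^2.
\end{equation}

Write $\hat f(\theta):=\ell^{-1}\int_Ie^{-i\theta t}f(t)\,dt$. For $|w|\leq1$, the weight $\bigl(1+\re(we^{-i\theta t})\bigr)/(2\ell)$ on $I$ takes values in $[0,1/\ell]$. Let $\mu$ be its image under $a$, completed to a probability measure by a point mass at the fixed point $0$. Then
\[
 y_\mu=\tfrac12\hat a(0)+\tfrac12\re\bigl(w\hat a(\theta)\bigr),\qquad\int T\,d\mu=\tfrac12\hat b(0)+\tfrac12\re\bigl(w\hat b(\theta)\bigr),
\]
and \eqref{eq:diss} yields
\[
 \iint q\,d\mu\,d\mu\leq\frac1{\ell^2}\int_I\!\int_Iq(a(s),a(t))\,ds\,dt+\frac2\ell\int_Iq(a(t),0)\,dt\leq\frac{10B^2}\ell.
\]
Next we claim that, uniformly in $\theta\in\R$,
\begin{equation}\label{eq:shift}
 \|\hat b(\theta)-\zeta_\theta\hat a(\theta)\|\leq C/\ell,\qquad\|\hat x(\theta)-\chi(\zeta_\theta)\hat a(\theta)\|\leq C/\ell.
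\end{equation}
In discrete time, shift the index of summation. In continuous time, integration by parts gives $\hat a=(1-i\theta/2)\hat x-\beta$ and $\hat b=(1+i\theta/2)\hat x+\beta$ with a boundary term $\|\beta\|\leq B/\ell$, and \eqref{eq:shift} follows.

Since $\zeta_0=1$ and $w$ was arbitrary, \eqref{eq:zar} and \eqref{eq:shift} show that
\[
 \Phi\bigl(\tfrac12\hat a(0),\tfrac12\hat a(\theta),\zeta_\theta\bigr)\leq C\ell^{-1/2}.
\]
The first bound in \eqref{eq:eb} and the second in \eqref{eq:shift} now give $\|Q\hat x(\theta)\|\leq C\ell^{-\gamma/2}$.
\end{proof}

In finite dimensions, a curve with nearly stationary correlations and small Fourier coefficients must itself be small somewhere. We quantify this with Plancherel's identity and the trace argument behind Welch's bound \cite{Welch}.

\begin{lemma}\label{l:window}
For each integer $L\geq1$ there is a time $t_1\leq2L^2$ such that $p:=Px(t_1)$ satisfies
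\[
 \|x(t_1+s)-U_sp\|\leq CL^{-\gamma/4}\qquad\forall s\in[0,L].
\]
\end{lemma}
\begin{proof}
Consider the $L$ intervals $[2jL,2(j+1)L]$ with $0\leq j<L$. By Lemma~\ref{l:bv}, for each $h$ the oscillations of $c_h$ on these intervals sum to at most $C$. So do the decrements of $\|x\|^2$. Hence one of the intervals, say $[t_0,t_0+2L]$, satisfies
\begin{equation}\label{eq:good}
 \|x(t_0)\|^2-\|x(t_0+2L)\|^2+\frac1L\int_{[0,L)}\osc(c_h)\,dh\leq\frac CL,
\end{equation}
where $\osc$ denotes the oscillation on that interval.

Let $f:=Qx$ on $[t_0,t_0+2L)$, extended by zero to $\mathbb Z$ or $\R$, and let $\alpha(h):=\int\langle f(t+h),f(t)\rangle\,dt$. With $\mathcal Ff(\theta):=\int e^{-i\theta t}f(t)\,dt$, we have $\mathcal F\alpha=\|\mathcal Ff\|^2$. Plancherel's identity and Lemma~\ref{l:fourier} give
\begin{equation}\label{eq:planch}
 \int\alpha(h)^2\,dh\leq\sup_\theta\|\mathcal Ff(\theta)\|^2\int\|f(t)\|^2\,dt\leq CL^{3-\gamma}.
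\end{equation}
For $0\leq h<L$, the number $\alpha(h)$ is the integral of $c_h$ over $[t_0,t_0+2L-h)$, and this interval contains $J:=[t_0,t_0+L)$. Therefore
\[
 |c_h(t)|\leq|\alpha(h)|/L+\osc(c_h)\qquad\forall t\in J.
\]
The symmetric $n\times n$ matrix $M:=L^{-1}\int_Jf(t)f(t)^\top dt$ satisfies $(\tr M)^2\leq n\tr(M^2)$. Using \eqref{eq:good}, \eqref{eq:planch} and $\osc(c_h)\leq C$, we obtain
\begin{align*}
 \Bigl(\frac1L\int_J\|Qx(t)\|^2dt\Bigr)^2&\leq\frac n{L^2}\int_J\!\int_J\langle Qx(s),Qx(t)\rangle^2\,ds\,dt\\
 &\leq\frac{4n}L\int_{[0,L)}\Bigl(\frac{\alpha(h)^2}{L^2}+\osc(c_h)^2\Bigr)dh\leq CL^{-\gamma}.
\end{align*}
So some $t_1\in J$ has $\|Qx(t_1)\|^2\leq CL^{-\gamma/2}$. For $s\in[0,L]$, inequalities \eqref{eq:frame} and \eqref{eq:good} give $\|Px(t_1+s)-U_sp\|\leq C/L$. It follows that
\[
 \|Qx(t_1+s)\|^2\leq\|x(t_1)\|^2-\|Px(t_1+s)\|^2\leq\|Qx(t_1)\|^2+C/L\leq CL^{-\gamma/2}.
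\]
Adding the estimates for the two components proves the lemma.
\end{proof}

\begin{lemma}\label{l:nearK}
Let $y\in E$ with $\|y\|\leq B$, let $t\in\TT$ and let $\varepsilon>0$. If $\|x(t+s)-U_sy\|\leq\varepsilon$ for all $s\in[0,1]$, then $\dist(y,K)\leq C\varepsilon^{\gamma/4}$.
\end{lemma}
\begin{proof}
Since $0\in K$, we may assume $\varepsilon\leq1$. By \eqref{eq:eb}, it suffices to show $\Psi(y)\leq C\varepsilon^{1/4}$. In discrete time, $\Psi(y)\leq2\varepsilon$ by nonexpansiveness. In continuous time, put $z:=J_A(y-Dy)$ and $z^*:=y-Dy-z\in A(z)$. Both have norm at most $C$. Apply \eqref{eq:evi} at the point $x(t)$, and use $\|x(t+s)-y-sDy\|\leq\varepsilon+Cs^2$. For $0<h\leq1$, this gives
\[
 h\,\Psi(y)^2=h\langle Dy+z^*,y-z\rangle\leq C(\varepsilon+h^2).
\]
Take $h=\sqrt\varepsilon$.
\end{proof}

The speed at which the linear motion fills its group is measured, in the operator norm, by
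\[
 \delta(L):=\max_{g\in G}\ \min_{t\in[0,L]}\|g-U_t\|.
\]
This function depends only on the frequencies. It decreases to $0$ because $G$ is compact. We can now prove the main estimate.

\begin{theorem}\label{th:main}
Consider a semi-algebraic system, and let $\rho:=\gamma^2/32$ with $\gamma$ as in Proposition~\ref{p:eb}. For every $B>0$ there is $C>0$ such that each trajectory with $\|x(0)\|\leq B$ satisfies
\begin{equation}\label{eq:main}
 \|x(t)-\bar x(t)\|\leq C\Bigl(t^{-\rho}+\dist(\bar x(0),Z)\,\delta\bigl(\tfrac12\sqrt t\bigr)\Bigr)\qquad\forall t\geq1.
\end{equation}
In particular, if the trajectory converges to a point $z$, then $\|x(t)-z\|\leq Ct^{-\rho}$ for all $t\geq1$.
\end{theorem}
\begin{proof}
Write $\Delta(t):=\|x(t)-\bar x(t)\|$ and $\sigma:=\dist(\bar x(0),Z)$. The elements of $G$ are isometries which fix $Z$ pointwise, so $\dist(\bar x(t),Z)=\sigma$ for all $t$.

By Lemma~\ref{l:speed}, the preceding lemmata apply to $x(\cdot+1)$. Given an integer $L\geq1$, Lemmata~\ref{l:window} and~\ref{l:nearK} provide $t_1\leq2L^2+1$ such that $p:=Px(t_1)$ satisfies
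\[
 \|x(t_1)-p\|\leq CL^{-\gamma/4},\qquad\dist(U_sp,K)\leq CL^{-2\rho}\quad\forall s\in[0,L-1].
\]
For $g\in G$, choose $s\in[0,L-1]$ with $\|g-U_s\|\leq\delta(L-1)$. The map $g-U_s$ vanishes on $Z$, and $\dist(p,Z)\leq\dist(x(t_1),Z)\leq\sigma+\Delta(t_1)$ since $Z\subseteq E$. Thus
\[
 \dist(gp,K)\leq CL^{-2\rho}+\delta(L-1)\bigl(\sigma+\Delta(t_1)\bigr).
\]
By Proposition~\ref{p:structure}(iii) and Lemma~\ref{l:K},
\[
 \Delta(t_1)\leq2\|x(t_1)-p\|+2\dist(p,R)\leq CL^{-2\rho}+C\delta(L-1)\bigl(\sigma+\Delta(t_1)\bigr).
\]
Once $L$ is so large that $C\delta(L-1)\leq\frac12$, the last occurrence of $\Delta(t_1)$ can be absorbed on the left. As $\Delta$ is nonincreasing, we conclude that
\[
 \Delta(t)\leq C\bigl(L^{-2\rho}+\sigma\,\delta(L-1)\bigr)\qquad\forall t\geq2L^2+1.
\]
The choice $L=\lceil\sqrt t/2\rceil+1$ gives \eqref{eq:main} for all $t$ beyond a threshold which depends only on the system and $B$. The remaining $t$ are covered by $\Delta\leq2B$. Finally, if $x(t)\to z$, then $z\in Z$ and $\bar x\equiv z$, so $\sigma=0$.
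\end{proof}

Because the constant in Theorem~\ref{th:main} is uniform, the linear rate known for averaged polyhedral operators also survives.

\begin{corollary}\label{c:poly}
If $T\colon\R^n\to\R^n$ is nonexpansive and piecewise affine, with finitely many polyhedral pieces, then every convergent trajectory of \eqref{eq:disc} converges $R$-linearly.
\end{corollary}
\begin{proof}
Let $x(t)\to z$. For small $v$ we have $T(z+v)=z+T'(v)$, where $T'$ is piecewise linear, positively homogeneous and nonexpansive. By Theorem~\ref{th:main}, there is $t_*$ such that $\|T'^{\,t_*}(v)\|\leq\frac12$ for every unit vector $v$ whose orbit under $T'$ tends to $0$. By homogeneity, $\|x(t+t_*)-z\|\leq\frac12\|x(t)-z\|$ for all large $t$.
\end{proof}

\section{Arithmetic Properties of the Frequencies}\label{s:arith}
It remains to understand the term $\delta$ in \eqref{eq:main}. We identify $g\in G$ with its eigenvalues $(g_1,\dots,g_d)\in\mathbb S^d$, so that $\|g-g'\|=\max_j|g_j-g_j'|$. For $m\in\mathbb Z^d$, write $|m|:=\sum_j|m_j|$, $g^m:=\prod_jg_j^{m_j}$ and $m\cdot\theta:=\sum_jm_j\theta_j$. For $s\in\R$, let $[s]:=\dist(s,2\pi\mathbb Z)$ in discrete time and $[s]:=|s|$ in continuous time. If $E=\{0\}$, then $\delta=0$ and there is nothing to discuss.

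\begin{definition}[Diophantine frequencies]
The frequencies are \emph{Diophantine} if there are $c,\nu>0$ such that
\begin{equation}\label{eq:dio}
 [m\cdot\theta]\geq c|m|^{-\nu}\quad\text{for all }m\in\mathbb Z^d\text{ with }[m\cdot\theta]\neq0.
\end{equation}
\end{definition}
Exact resonances are allowed. For instance, \eqref{eq:dio} always holds in continuous time when $n\leq3$. The next lemma is a quantitative form of Kronecker's theorem, proved by the classical method of positive kernels (compare \cite[Section~4]{DLNOW}).

\begin{lemma}\label{l:kron}
The frequencies are Diophantine if and only if $\delta(L)=O(L^{-\tau})$ for some $\tau>0$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:dio}. Suppose $\delta(L)\geq\varepsilon$ for an integer $L\geq1$, and choose $g\in G$ with $\|U_t-g\|\geq\varepsilon$ for all $t\leq L$. For $N:=\lceil\varepsilon^{-3}\rceil$, consider on $\mathbb S^d$ the function
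\[
 f(z):=\prod_{j=1}^d\Bigl(1-\frac{|z_j-1|^2}4\Bigr)^N=\prod_{j=1}^d\Bigl(\frac{2+z_j+z_j^{-1}}4\Bigr)^N=\sum_{|m|\leq dN}f_mz^m.
\]
The coefficients $f_m$ are nonnegative with sum $1$, and $f_0\geq(2N+1)^{-d}$. We average $f(U_tg^{-1})$ over $t\in[0,L)$. If $[m\cdot\theta]=0$, then $z^m=1$ on $G$ and the term contributes $f_m$. Any other term contributes at most $\pi f_m/(L[m\cdot\theta])$ in modulus. Hence
\[
 e^{-N\varepsilon^2/4}\geq(2N+1)^{-d}-CN^\nu/L.
\]
For small $\varepsilon$, this forces $L\leq C\varepsilon^{-3(\nu+d)}$, as required.

Conversely, let $\delta(L)\leq CL^{-\tau}$ and $[m\cdot\theta]\neq0$. Then $\{g^m:g\in G\}$ is a nontrivial subgroup of $\mathbb S$, so $|g^m-1|\geq1$ for some $g\in G$. Approximating $g$ by some $U_t$ with $t\leq L$ gives $1\leq|m|\delta(L)+L[m\cdot\theta]$. Taking $L=\lceil(2C|m|)^{1/\tau}\rceil$ proves \eqref{eq:dio}.
\end{proof}

We say that a system has a \emph{uniform polynomial rate} if there is $\rho>0$ such that \eqref{eq:goal} holds uniformly on each bounded set of initial points.

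\begin{theorem}\label{th:iff}
Every semi-algebraic system with Diophantine frequencies has a uniform polynomial rate. Conversely, let $U$ be an orthogonal (resp.\ $D$ a skew) matrix whose frequencies are not Diophantine. Then there is a system with these frequencies, whose operator has two affine pieces, which has no uniform polynomial rate.
\end{theorem}
\begin{proof}
The first assertion follows from Theorem~\ref{th:main} and Lemma~\ref{l:kron}.

For the second, choose a real unit vector $e$ with a nonzero component in every complex eigenspace. Then $\|ge-e\|\geq c\|g-\Id\|$ on $G$ for some $c\in(0,1]$. Let $P_H$ be the projector onto $H:=\{y:\langle y,e\rangle\leq1\}$, and define
\[
 T:=UP_H,\qquad\text{respectively}\qquad A:=-D+\Id-P_H.
\]
Trajectories follow $U_t$ while they stay in $H$. So $R$ contains the unit ball, $E$ is the whole space, and $R\subseteq K=H$.

Given $L\in\TT$, choose $g\in G$ with $\|U_t-g\|\geq\delta(L)$ for all $t\leq L$. Put $\eta:=c^2\delta(L)^2/2\leq2$ and $x(0):=(1+\eta)g^{-1}e$. For $t\leq L$,
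\[
 \langle U_tx(0),e\rangle=(1+\eta)\bigl(1-\tfrac12\|U_tg^{-1}e-e\|^2\bigr)\leq(1+\eta)(1-\eta)\leq1.
\]
Hence $x(L)=U_Lx(0)$. Since $R$ is $G$-invariant, $\dist(x(L),R)=\dist((1+\eta)e,R)\geq\eta$. We have shown that
\[
 \sup_{\|x(0)\|\leq3}\|x(L)-\bar x(L)\|\geq\tfrac12c^2\delta(L)^2\qquad\forall L\in\TT,
\]
and Lemma~\ref{l:kron} finishes the proof.
\end{proof}

To verify \eqref{eq:dio}, we use two facts about fixed algebraic numbers $\alpha_1,\dots,\alpha_k$. In both, $m\in\mathbb Z^k$, and $c,\nu>0$ depend only on the $\alpha_j$.
\begin{itemize}
\item \emph{Liouville's inequality}: $\sum_jm_j\alpha_j$ is zero or has modulus at least $c|m|^{-\nu}$. (Clear denominators and take the field norm.)
\item \emph{Baker's theorem} \cite[Theorem~3.1]{Baker}: if the $\alpha_j$ are nonzero, then $\sum_jm_j\log\alpha_j$, with principal logarithms, is zero or has modulus at least $c|m|^{-\nu}$.
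\end{itemize}
The frequencies were defined by a limit as $t\to+\infty$, so there is no evident reason for them to be related to algebraic numbers. The disc residual supplies one.

\begin{theorem}\label{th:algebraic}
Every semi-algebraic system with algebraic data has Diophantine frequencies, and hence a uniform polynomial rate.
\end{theorem}
\begin{proof}
The set $\Sigma$ in \eqref{eq:Sigma} does not depend on the choice of origin. In the original coordinates, it is defined by a first-order formula with real algebraic coefficients. By quantifier elimination over the real algebraic numbers, its two coordinate projections are described by univariate polynomials with such coefficients. By Lemma~\ref{l:zeros}, these projections are finite. So every $\zeta_{\theta_j}$ is algebraic.

In continuous time, $\theta_j=-2i(\zeta_{\theta_j}-1)/(\zeta_{\theta_j}+1)$ is then algebraic, and \eqref{eq:dio} is Liouville's inequality. In discrete time,
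\[
 [m\cdot\theta]=\Bigl|\sum_jm_j\log\zeta_{\theta_j}-2l\log(-1)\Bigr|
\]
for some integer $l$ with $|l|\leq|m|$, and \eqref{eq:dio} follows from Baker's theorem.
\end{proof}

Any finite set of algebraic numbers of modulus one is contained in the spectrum of an orthogonal matrix with algebraic entries, and the vector $e$ in the proof of Theorem~\ref{th:iff} can be taken algebraic. So the rate in Theorem~\ref{th:algebraic} in turn implies Baker's inequality, in the form stated above, for such numbers.

Real data are covered generically.

\begin{theorem}\label{th:family}
Consider a family of semi-algebraic systems with operators $T_\omega$ (resp.\ $A_\omega$), where $\omega\in\Omega\subseteq\R^k$. Suppose that the union of the sets $\{\omega\}\times\gra T_\omega$ (resp.\ $\{\omega\}\times\gra A_\omega$) is semi-algebraic and is described by polynomials with algebraic coefficients. Then the system has a uniform polynomial rate for Lebesgue almost every $\omega\in\Omega$.
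\end{theorem}
\begin{proof}
The set $\{(\omega,\zeta):\zeta\in\Sigma_\omega\}$ is semi-algebraic over the real algebraic numbers and has finite fibres. By cell decomposition, $\Omega$ is, up to a null set, a finite union of open cells over which this set consists of finitely many graphs of analytic functions, again semi-algebraic over the real algebraic numbers. It suffices to work on a small ball $\mathcal B$ around an arbitrary point of a cell. There the frequencies can be written as analytic functions $\theta_1(\omega),\dots,\theta_d(\omega)$, up to multiples of $2\pi$ in discrete time.

Let $V$ be the span of $1,\theta_1,\dots,\theta_d$, with the supremum norm on $\mathcal B$. We use the sublevel estimate for finite-dimensional spaces of analytic functions \cite[Proposition~3.4]{KM}: if $\mathcal B$ is small enough, there are $C,\alpha>0$ such that
\begin{equation}\label{eq:good-fn}
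 \operatorname{vol}\{\omega\in\mathcal B:|f(\omega)|<\varepsilon\|f\|\}\leq C\varepsilon^\alpha\qquad\forall f\in V,\ \forall\varepsilon>0.
\end{equation}
Fix a rational point $\omega_0\in\mathcal B$. For those $m$ for which $m\cdot\theta$ is constant on $\mathcal B$, condition \eqref{eq:dio} holds throughout $\mathcal B$ by Theorem~\ref{th:algebraic} applied at $\omega_0$.

Now let $m\cdot\theta$ be nonconstant. Since $V$ is finite-dimensional, there is $N$ such that each nonconstant $f\in V$ has a nonzero partial derivative at $\omega_0$ of order between $1$ and $N$. The partial derivatives of $\theta_j$ of positive order are semi-algebraic over the real algebraic numbers; in discrete time this follows from $\partial\theta_j=-i\,\partial\zeta_{\theta_j}/\zeta_{\theta_j}$. So they take algebraic values at $\omega_0$. Liouville's inequality then gives $\|m\cdot\theta-s\|\geq c|m|^{-\nu}$ in $V$ for every constant $s$.

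Apply \eqref{eq:good-fn} with $s=0$ in continuous time, and with the $O(|m|)$ relevant values $s\in2\pi\mathbb Z$ in discrete time. For any $\nu'>0$,
\[
 \operatorname{vol}\{\omega\in\mathcal B:[m\cdot\theta(\omega)]<|m|^{-\nu'}\}\leq C|m|^{1+\alpha(\nu-\nu')}.
\]
For large $\nu'$ the right-hand side is summable over $m$. By the Borel--Cantelli lemma, almost every $\omega\in\mathcal B$ lies in only finitely many of these sets, and so satisfies \eqref{eq:dio}. Theorem~\ref{th:iff} applies.
\end{proof}

The exceptional parameters in Theorem~\ref{th:family} can be residual, and for them no rate need hold even along one trajectory.

\begin{example}[Arbitrarily slow convergence in the plane]\label{ex:slow}
Let $H:=\{y\in\R^2:y_1\leq1\}$, let $U_\theta$ be the rotation by $\theta$, and put $T_\theta:=U_\theta(\Id+P_H)/2$. Let $\varphi(t)>0$ tend to $0$. We find $x(0)$ and a residual set of angles $\theta$ for which
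\[
 \limsup_{t\to+\infty}\frac{\|x(t)-\bar x(t)\|}{\varphi(t)}=+\infty.
\]

The map $T_\theta$ preserves the norm on $H$ and maps the exterior of the unit disc into itself. Suppose that $U_\theta$ has finite order $q$, that $\|x(0)\|>1$ and that $\|x(t)\|\to1$. Then infinitely many iterates lie outside $H$. So the $q$-periodic trajectory $\bar x$, which lies on the unit circle, passes through $(1,0)$. Its other points are interior to $H$. Therefore $T_\theta^q$ eventually acts on the iterates near $(1,0)$ as $(\Id+P_H)/2$, which preserves the second coordinate. These iterates must then lie on the first coordinate axis. Since $T_\theta$ is bi-Lipschitz, this confines $x(0)$ to a null set.

We can thus fix $x(0)$ such that $\inf_t\|T_\theta^t(x(0))\|>1$ for all $\theta\in\pi\mathbb Q$. For each $j\in\mathbb N$, the set
\[
 \{\theta:\|T_\theta^t(x(0))\|-1>j\varphi(t)\text{ for some }t\geq j\}
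\]
is open and contains $\pi\mathbb Q$. The angles $\theta\notin\pi\mathbb Q$ lying in all of these sets form a residual set. For them $R$ is the unit disc by Lemma~\ref{l:K}, so $\|x(t)-\bar x(t)\|\geq\|x(t)\|-1$ and the claim follows.
\end{example}

\begin{remark}
We record two further consequences for systems with algebraic data. First, the time averages of $\bar x$ converge with rate $O(1/t)$, so those of $x$ converge to an equilibrium with a polynomial rate. This gives a rate in Baillon's ergodic theorem \cite{Baillon}. Second, all trajectories converge if and only if $\Sigma\subseteq\{1\}$. This is a first-order statement, so it can be decided by Tarski's algorithm. Without nonexpansiveness, global stability is undecidable even for continuous piecewise affine maps \cite{BBKT}.
\end{remark}

\section{Convergence Rates for Splitting Methods and Second Order Systems}\label{s:appl}
We finish with three systems which Theorem~\ref{th:known} does not cover. The first is the Peaceman--Rachford method \cite{LM}, a composition of two operators neither of which need be averaged.

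\begin{corollary}
Let $A_1,A_2$ be semi-algebraic maximally monotone operators on $\R^n$ whose sum has a zero. Let $x$ be a trajectory of \eqref{eq:disc} with $T:=(2J_{A_2}-\Id)(2J_{A_1}-\Id)$.
\begin{enumerate}[(i)]
\item If $x$ converges, then it does so with a polynomial rate. The rate is $R$-linear if the resolvents are piecewise affine.
\item If the data are algebraic and $A_1$ is strictly monotone, then $J_{A_1}(x(t))$ converges to the zero of $A_1+A_2$ with a polynomial rate, whether or not $x$ converges.
\end{enumerate}
\end{corollary}
\begin{proof}
The operator $T$ is nonexpansive and semi-algebraic, and $J_{A_1}$ maps $\Fix T$ onto the zeros of $A_1+A_2$. So (i) follows from Theorem~\ref{th:main} and Corollary~\ref{c:poly}. For (ii), let $z\in\Fix T$ and $y\in R$. Since $\|T(y)-z\|=\|y-z\|$, the map $2J_{A_1}-\Id$ preserves the distance between $y$ and $z$. This means that
\[
 \bigl\langle J_{A_1}(y)-J_{A_1}(z),\,(y-J_{A_1}(y))-(z-J_{A_1}(z))\bigr\rangle=0,
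\]
and strict monotonicity gives $J_{A_1}(y)=J_{A_1}(z)$. Hence $\|J_{A_1}(x(t))-J_{A_1}(z)\|\leq\|x(t)-\bar x(t)\|$, and Theorem~\ref{th:algebraic} applies.
\end{proof}

\begin{example}[Saddle-point flows]
Let $\mathcal L(u,v)$ be a continuously differentiable, semi-algebraic, convex-concave function with a saddle point on a product $Y$ of two closed convex semi-algebraic sets. The projected Arrow--Hurwicz flow is \eqref{eq:cont} with $A=(\nabla_u\mathcal L,-\nabla_v\mathcal L)+N_Y$, where $N_Y$ is the normal cone operator. Its convergence is often established by an invariance principle, which yields no rate (see \cite{HL}). By Theorem~\ref{th:main}, any such result automatically comes with a polynomial rate. For algebraic data, the oscillating trajectories approach their limiting motions with a polynomial rate as well.
\end{example}

Csetnek, Eberhard \& Tam \cite[Section~3]{CET} suggested looking for rates for the system
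\begin{equation}\label{eq:second}
 \ddot y(t)+\beta\dot y(t)+\lambda\bigl(y(t)-T(y(t))\bigr)=0.
\end{equation}
For constant parameters, convergence is known when $\beta^2>2\lambda$ \cite{AA,BC}. Since we need only monotonicity in phase space, we obtain a rate up to and including the critical damping $\beta^2=2\lambda$.

\begin{corollary}
Let $T\colon\R^n\to\R^n$ be nonexpansive and semi-algebraic with $\Fix T\neq\emptyset$, and let $\beta,\lambda>0$ satisfy $\beta^2\geq2\lambda$. There is $\rho>0$ such that each solution of \eqref{eq:second} satisfies $\|y(t)-z\|+\|\dot y(t)\|=O(t^{-\rho})$ for some $z\in\Fix T$.
\end{corollary}
\begin{proof}
Put $F:=\Id-T$, $\mu:=\lambda/\beta$, $v:=\dot y/\beta$ and $w:=y+v$. Then $x=(w,v)$ solves \eqref{eq:cont} for the continuous semi-algebraic operator
\[
 A(w,v):=\bigl(\mu F(w-v),\ \beta v+\mu F(w-v)\bigr),
\]
whose zero set is $\Fix T\times\{0\}$. Let a tilde denote the difference between the values at two points. Nonexpansiveness of $T$ means $\langle\tilde F,\tilde w-\tilde v\rangle\geq\frac12\|\tilde F\|^2$. Therefore
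\[
 \langle\tilde A,\tilde x\rangle=\mu\langle\tilde F,\tilde w+\tilde v\rangle+\beta\|\tilde v\|^2\geq\frac\mu2\|\tilde F+2\tilde v\|^2+(\beta-2\mu)\|\tilde v\|^2\geq0,
\]
and $A$ is maximally monotone. A trajectory in $R$ keeps a constant distance from each equilibrium. Along it, we thus have $F(w-v)=-2v$ and $(\beta-2\mu)v=0$. This gives $\dot v=0$ and $\dot w=2\mu v$, and boundedness forces $v=0$. So $R=Z$, every trajectory converges, and Theorem~\ref{th:main} applies.
\end{proof}

\end{document}
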